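\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RSSP}{\textnormal{RSSP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Classification of Shunting Rules for Rolling Stock Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Railway operators differ in the compositions that they may run and in the ways that they may change them. We classify all such rules for rolling stock scheduling with fixed turnings and depots, provided that the trips of each train form a tree. The rules are fixed, while an instance chooses the times of the trips, the train units available over time, and costs per unit and trip of either sign. We prove that there are only two cases. If the rules satisfy an explicit exchange condition, the linear programming relaxation of the Composition model, with rounded inventory bounds, attains the integer optimum on every instance. If they do not, the problem is strongly NP-hard, and there are instances with $n$ trips for which every linear model that is exact for all unit costs has $2^{\Omega(n/\log n)}$ inequalities. Hence, if any compact linear model is exact for a set of rules, so is the rounded Composition model. For finitely many service patterns with positive costs, non-negative unit costs, and networks that may grow, we obtain three cases: the rounded model is exact, or it is within a constant factor while the problem is APX-hard, or feasibility is NP-complete.
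\end{abstract}

\section{Introduction}

Large passenger railway operators compute their rolling stock schedules by mixed-integer programming. Two established formulations are the Composition model of \citet{fioole}, developed for Netherlands Railways (NS), and the Hypergraph model of \citet{borndoerfer}, developed for DB Fernverkehr AG. Both owe much of their success to strong linear programming (LP) bounds.

\citet{grimm} compared the two models analytically. They proved that, in a setting like that of NS, the Composition model has the same LP bound as a sufficiently expressive Hypergraph model. They also proved that the problem is strongly NP-hard for a single train unit type. In their experiments, the integrality gap was nevertheless zero on about half of the instances and at most about 1\% on the others. They concluded that the choice of a model must depend on the operational setting.

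This raises two questions. For which operational rules is the LP bound exact? And for the remaining rules, could some other model, possibly one that has not been proposed yet, be exact? As far as we know, the available answers all concern individual settings.

In this paper, we answer both questions for all rules with fixed turnings and depots under which the trips of a train form a tree. The rules may involve any number of types, the order and orientation of units, splits and joins, and arbitrary costs for compositions and composition changes. We regard the rules as fixed. The input consists of the times of the trips, the units available over time, and a cost per unit on each trip.

Our contributions are fourfold. First, we identify a condition on the rules, called \emph{substitutability}, under which the Composition model is exact once its inventory bounds are rounded (Theorem~\ref{thm:exact}). Second, and this is our main result, we prove the converse. With unit costs of either sign, \emph{every} violation of the condition makes the problem strongly NP-hard, without any additional stations, and forces all exact linear models to have nearly exponential size (Theorem~\ref{thm:hard}). The size bound needs no complexity assumption. Third, for finitely many service patterns with positive costs, non-negative unit costs, and growing networks, we separate the hard rules into those that admit a constant-factor approximation and those for which feasibility is NP-complete (Theorem~\ref{thm:three}). Fourth, we apply the classification to common model features. For example, with one type and a fixed cost per shunting action, the boundary lies between trains of two and of three units.

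The paper is organized as follows. Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:literature} discusses earlier work. We prove the classification in Section~\ref{sec:analytic} and apply it in Section~\ref{sec:features}. Section~\ref{sec:conclusion} concludes.

\section{The Rolling Stock Scheduling Problem}
\label{sec:problem}

We start from the NS setting of \citet{grimm}, but separate the operator's rules from the timetable. Throughout, $S$ is a finite set of stations and $R$ a finite set of train unit types. Each station has one depot per type.

\subsection{Service Patterns}

A \emph{service pattern} $\ell$ is a directed tree with at least one arc. Its arcs are \emph{trips} and its nodes are \emph{stops}, and stop $i$ takes place at station $s(i)$. The leaves are the places where a train starts or ends. The inner nodes are connections, including splits and joins. The tree condition excludes, in particular, that the parts of a split are joined again.

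Each trip $t$ has a finite set $P_t$ of compositions, and a composition $p$ contains $\mu(p)\in\Z^R_{\ge0}$ units. Different compositions may contain the same units, e.g., in a different order. Each stop $i$ has a set $H_i$ of composition changes, where a change $h$ names a composition $h(t)$ for every trip $t$ incident with $i$. Compositions and changes have rational \emph{rule costs}.

A \emph{run} selects a change at every stop such that the two ends of each trip agree on its composition. We assume that every pattern has a run. If a run uses $\mu_t$ units on trip $t$, then the net number of units that it pulls out of the depots at stop $i$ is
\[
 u_i=\sum_{t\text{ leaves }i}\mu_t-\sum_{t\text{ enters }i}\mu_t\in\Z^R,
 \qquad\text{so that}\qquad \sum_i u_i=0 .
\]
We call $u=(u_i)_i$ the \emph{shunting vector} of the run. As the pattern is a tree, $u$ determines all $\mu_t$. Let $U_\ell$ be the set of shunting vectors, and let $f_\ell(u)$ be the least rule cost of a run with shunting vector $u$. Units are exchanged with the depot instantaneously. A reallocation time can be modeled by an extra trip, possibly empty, that takes the uncoupled units to a leaf.

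A \emph{setting} $\Gamma$ is a finite or infinite set of patterns, e.g., all patterns that an operator's business rules permit.

\subsection{Instances}

An instance of $\RSSP(\Gamma)$ consists of the following data:
\begin{itemize}
\item[i)] Finitely many \emph{trains}, each an explicitly given copy of a pattern in $\Gamma$, with stop times $\tau(i)$ that increase along every trip.
\item[ii)] A \emph{unit cost} $q_t\in\Q^R$ for every trip, which adds $q_t\cdot\mu_t$ to the objective. It can be negative, e.g., when a unit saves more in seat shortage than it costs in mileage.
\item[iii)] Initial inventories, and \emph{parking trips}, each of which withholds one unit from a depot during a time interval. \citet{grimm} use such trips to prescribe end inventories.
\end{itemize}
Let $b_s(\tau)\in\Z^R$ be the initial inventory of station $s$ minus the units withheld at time $\tau$. A \emph{schedule} selects a run for every train such that
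\begin{equation}\label{eq:inventory}
 \sum_{i:\ s(i)=s,\ \tau(i)\le\tau}u_i\ \le\ b_s(\tau)\qquad\text{for all $s$ and $\tau$}.
\end{equation}
We seek a schedule that minimizes the sum of rule costs and unit costs. We denote the number of trips, including parking trips, by $n$. Any integer step function that starts at zero can serve as $b_s$, using a number of parking trips that is linear in its total variation.

It is convenient to replace unit costs by \emph{prices} $\pi_i\in\Q^R$ on the stops. We have
\begin{equation}\label{eq:prices}
 \sum_i\pi_i\cdot u_i=\sum_{t=(i,k)}(\pi_i-\pi_k)\cdot\mu_t ,
\end{equation}
and on a tree all unit costs arise in this way. The two descriptions are therefore equivalent.

\subsection{The Composition Model and Other Linear Models}

The Composition model has a variable $\lambda_{t,p}$ for each composition and a variable $\lambda_{i,h}$ for each change. Its LP relaxation minimizes the cost subject to
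\[
\begin{array}{lll}
 \text{(i)} & \sum_{p\in P_t}\lambda_{t,p}=1 & \text{for all trips } t,\\[2pt]
 \text{(ii)} & \sum_{h\in H_i:\,h(t)=p}\lambda_{i,h}=\lambda_{t,p} & \text{for all trips $t$, both ends $i$ of $t$, and } p\in P_t,\\[2pt]
 \text{(iii)} & \text{the inequalities \eqref{eq:inventory}} & \text{with } \mu_t=\sum_p\lambda_{t,p}\,\mu(p),\\[2pt]
 \text{(iv)} & \lambda\ge0 .
\end{array}
\]

For a station $s$, let $\Lambda_s\subseteq\Z^R$ be the lattice generated by all differences $u_i-u_i'$, where $\ell\in\Gamma$, $u,u'\in U_\ell$, and $s(i)=s$. Let $g_{s,r}$ be the greatest common divisor of the $r$-th entries of its vectors. The $r$-th entry of the left-hand side of \eqref{eq:inventory} has the same residue modulo $g_{s,r}$ for all choices of runs. If $g_{s,r}\ge2$, we can thus lower the right-hand side to the largest integer with this residue without losing a schedule. We call the result the \emph{rounded Composition model}.

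To compare with arbitrary competitors, fix an instance except for its unit costs. A \emph{linear model} of it is a polyhedron $Q$, in any dimension, together with affine functions $c(w)$ and $\mu_t(w)$. The model is \emph{exact} if
\[
 \min_{w\in Q}\ c(w)+\sum_t q_t\cdot\mu_t(w)
\]
equals the optimal value of the instance for all unit costs $q$. We do not require that $Q$ can be constructed efficiently.

\section{Classification Results in the Literature}
\label{sec:literature}

\paragraph{Rolling stock.}
With one type and no restrictions on composition changes, the problem is a network flow problem \citep{schrijver}. NP-hardness was shown for particular variants by \citet{alfieri} and \citet{cacchiani}, and for the NS setting with one type by \citet{grimm}; see also \citet{maroti} for an extensive treatment of the NS problem. Related hardness results concern flows with equality constraints between arcs \citep{sahni}, two-commodity flows \citep{even}, and multiple-depot vehicle scheduling \citep{bertossi}. Each of these reductions is free to design its own gadgets. We have to build ours from whatever rules are given.

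\paragraph{Substitutes.}
If trains are viewed as agents and depots as markets, an exact LP bound corresponds to a competitive equilibrium. Equilibria exist for M-convex costs, or substitutable preferences \citep{danilov,murota,hatfield}. Our Theorem~\ref{thm:exact} is an application of this theory, and the intersection argument in its proof is standard; see, e.g., \citet{kizilkale}. There are also converse results on the existence of equilibria \citep{gul,hatfield,baldwin}. They exhibit an integrality gap for one particular LP, using additional agents or varying preferences. They do not exclude a different formulation or algorithm.

\paragraph{Constraint satisfaction.}
\citet{thapper} proved that every finite-valued constraint language is either solved by its basic LP relaxation or NP-hard. Our result has the same form, but their theory relies on using a variable in many constraints. A train unit cannot be copied, and a shunting decision only affects one train and one station. For Boolean constraints with two occurrences per variable, \citet{feder} showed that a failure of the exchange property can be used to copy variables; see also \citet{kazda}. Lemma~\ref{lem:exchange} follows this idea. In addition, we must deal with costs, several types, integer amounts, the conservation of units, and the order of events in time.

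\section{Analytic Classification}
\label{sec:analytic}

\subsection{Substitutable Settings}

Let $E$ be a finite set with unit vectors $e_a$, $a\in E$. A function $f$ on a finite non-empty set $X\subseteq\Z^E$ is \emph{M-convex} if, for all $x,y\in X$ and all $a$ with $x_a>y_a$, there is a $c$ with $x_c<y_c$ such that $x-e_a+e_c$ and $y+e_a-e_c$ lie in $X$ and
\[
 f(x-e_a+e_c)+f(y+e_a-e_c)\le f(x)+f(y).
\]
The set $X$ is M-convex if the zero function on it is. We use the following facts.
\begin{itemize}
\item[M1)] $X$ is M-convex if and only if, for all $x,y\in X$ and $a$ with $x_a>y_a$, there is a $c$ with $x_c<y_c$ and $x-e_a+e_c\in X$. The finite M-convex sets are the sets of integer points of integral base polytopes \citep[Theorem~4.3 and Chapter~4]{murota}.
\item[M2)] $f$ is M-convex if and only if $\argmin_{x\in X}(f(x)-\rho\cdot x)$ is M-convex for every vector $\rho$ \citep[Theorem~6.30]{murota}.
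\item[M3)] The intersection of two integral generalized polymatroids is integral. Integral base polytopes belong to this class. So do non-empty polyhedra that are given by integer lower and upper bounds on the coordinate sums over a laminar family \citep{frank}.
\item[M4)] In a network with finite integer capacities and convex arc costs, the least cost of an integer flow is an M-convex function of the node balances. It remains so if convex costs and bounds on the individual balances are added \citep[Chapters~2, 6, and~9]{murota}.
\end{itemize}

We say that $\Gamma$ \emph{has blocks} if every lattice $\Lambda_s$ is generated by non-zero vectors with pairwise disjoint supports. These vectors are unique if we make the first non-zero entry of each positive, and we call them the \emph{blocks} of $s$. For example, a block can be a single unit, a pair of units, or the replacement $(1,-1)$ of one type by another.

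If $\Gamma$ has blocks, a \emph{port} of a pattern $\ell$ is a pair $(i,v)$ of a stop $i$ and a block $v$ of $s(i)$. Fix some $u^0\in U_\ell$. Every $u\in U_\ell$ then has unique integer \emph{block coordinates} $x$ with
\[
 u_i=u^0_i+\sum_v x_{(i,v)}\,v .
\]
Let $X_\ell$ be the set of these coordinate vectors, and regard $f_\ell$ as a function on $X_\ell$. We call $\Gamma$
\begin{itemize}
\item[--] \emph{weakly substitutable} if it has blocks and every set $X_\ell$ is M-convex, and
\item[--] \emph{substitutable} if it has blocks and every function $f_\ell$ is M-convex.
\end{itemize}
The second property implies the first. Neither depends on the choice of $u^0$.

\subsection{Exactness of the Composition Model}

\begin{theorem}\label{thm:exact}
Let $\Gamma$ be substitutable. On every instance of $\RSSP(\Gamma)$, the LP relaxation of the rounded Composition model has the same optimal value as the integer problem, where infeasibility counts as value $\infty$. An optimal schedule can be computed in polynomial time.
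\end{theorem}

\begin{proof}
The solutions of (i), (ii), and (iv) for one train are the convex combinations of its runs. Indeed, start at a trip with a composition of positive value and traverse the tree. By (ii), we can always continue with a matching change and with compositions of positive value, and so we obtain a run. Subtracting the largest possible multiple of this run preserves (ii) and (iv) and removes a positive variable. We repeat this until nothing is left.

Let $x$ collect the block coordinates of all trains. Let $F(x)$ be the sum of their functions $f_\ell$ and their unit costs, which are affine in $x$ by \eqref{eq:prices}. Let $\overline F$ be the lower convex envelope of $F$. The LP value is then the minimum of $\overline F$ over the polyhedron $K$ of all $x$ that satisfy the rounded inventory constraints.

Consider such a constraint for station $s$, type $r$, and time $\tau$. If no block of $s$ has a non-zero $r$-th entry, its left-hand side is constant. Otherwise, there is exactly one such block $v$, and $g_{s,r}=|v_r|$. The left-hand side is an integer constant plus
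\[
 v_r\sum_{i:\ s(i)=s,\ \tau(i)\le\tau}x_{(i,v)} .
\]
After rounding, the constraint is therefore an integer lower or upper bound on this sum. The sets of ports in these sums are nested for fixed $(s,v)$ and disjoint otherwise, so they form a laminar family.

If the LP is infeasible, so is the instance. Otherwise, let $x^*$ minimize $\overline F$ over $K$. Choose a subgradient $\rho$ of $\overline F$ at $x^*$, and let $B=\argmin(F(x)-\rho\cdot x)$. Then $x^*\in\conv B$, and $\overline F$ is affine on $\conv B$ and equal to $F$ on $B$. By M2, $B$ is a product of M-convex sets, and hence M-convex. By M1 and M3, $x^*$ is a convex combination of points of $B\cap K$. These points belong to schedules, and their average cost is $\overline F(x^*)$. So all of them are optimal.

In particular, the lexicographically smallest optimal $x$ belongs to an optimal schedule. It can be found by a sequence of LPs, and it determines all $\mu_t$. Dynamic programming on each tree then gives a cheapest run with these numbers of units.
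\end{proof}

If all blocks have entries in $\{0,\pm1\}$, nothing is rounded. By Theorem~1 of \citet{grimm}, exactness then carries over to the full Hypergraph model with depot connections in their NS setting.

\subsection{Building Wires from Arbitrary Patterns}

We now turn to the converse. We first work with equations between stops, and we realize them by timetables in Section~\ref{sec:complexity}.

An \emph{assembly} consists of trains from $\Gamma$, prices on their stops, and disjoint \emph{meetings}. A meeting $m$ is a set of stops at one station, together with an equation and at most one inequality,
\[
 \sum_{i\in m}u_i=\beta_m\in\Z^R,\qquad\qquad \sum_{i\in m'}u_{i,r}\le\gamma\in\Z ,
\]
where $m'\subseteq m$ and $r\in R$. A \emph{state} is a choice of runs that satisfies the conditions of all meetings. Its cost is the sum of the rule costs and the priced shunting vectors.

A \emph{terminal} is a set of stops at one station that do not yet belong to a meeting. It \emph{pulls out} $z$ if the sum of its vectors $u_i$ is $z$ plus a constant that does not depend on the state. We absorb these constants into the right-hand sides of meetings without further mention. To \emph{join} terminals means to make their union a meeting. A \emph{bit} is an affine function of the shunting vectors that is $0$ or $1$ in every state.

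A \emph{wire of kind $v$} at station $s$ is an assembly whose stops outside meetings form two terminals at $s$, which pull out $\xi v$ and $-\xi v$ for a bit $\xi$. We require that both values of $\xi$ occur, and at the same least cost.

Call $v\in\Lambda_s\setminus\{0\}$ \emph{primitive} if $0$ and $v$ are the only points of $\Lambda_s$ in the axis-parallel box that they span. Any other non-zero lattice vector is a sum of two lattice vectors of smaller $\ell_1$-norm, so the primitive vectors generate $\Lambda_s$. Blocks and their negatives are primitive.

\begin{lemma}\label{lem:wire}
In every setting, there is a wire of kind $v$ at $s$ for every primitive $v\in\Lambda_s$.
\end{lemma}

\begin{proof}
Let $u,u'\in U_\ell$, and let $i$ be a stop of $\ell$ at $s$. Take two trains of pattern $\ell$, which we call \emph{twins with distinguished stop $i$}. For every stop $k\ne i$, let the two copies of $k$ form a meeting with right-hand side $u_k+u_k'$. The shunting vector of each train sums to zero. So the two copies of $i$ have the values $u_i+z$ and $u_i'-z$ for some $z\in\Lambda_s$. The choices $(u,u')$ and $(u',u)$ show that $z=0$ and $z=u_i'-u_i$ both occur.

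Write $v$ as a sum of such differences. Take a pair of twins for each summand, and unite all first terminals and all second terminals. We obtain two terminals that pull out $z$ and $-z$, where $z\in\Lambda_s$ and both $z=0$ and $z=v$ occur.

Put $2|R|+1$ copies of this assembly in series, joining the second terminal of each copy with the first terminal of the next. The equations force the same $z$ in all copies. Each of the $2|R|$ new meetings contains a terminal that pulls out $z$ and one that pulls out $-z$. We can thus use them to impose the inequalities $z_r\le\max(0,v_r)$ and $-z_r\le\max(0,-v_r)$ for all $r\in R$. As $v$ is primitive, this leaves exactly $z\in\{0,v\}$. Finally, a suitable common price on the stops of one terminal equalizes the least costs of the two values.
\end{proof}

\subsection{Building Cables from Violations}

Wires alone only yield network flows. Hardness comes from forcing several wires to carry the same bit.

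A \emph{$k$-cable of kind $v\ne0$} is an assembly whose stops outside meetings form $2k$ terminals at one station. For bits $\xi_1,\dots,\xi_{2k}$, its $k$ \emph{plus terminals} pull out $\xi_1v,\dots,\xi_kv$, and its $k$ \emph{minus terminals} pull out $-\xi_{k+1}v,\dots,-\xi_{2k}v$. A state is \emph{consistent} if all these bits are equal. We require that both common values occur at the same least cost $c_k$, and that every inconsistent state costs at least $c_k+\varepsilon$ for some $\varepsilon>0$. The cable is \emph{rigid} if all its states are consistent. In the next two lemmas, the station, $v$, and $\varepsilon$ do not depend on $k$.

\begin{lemma}\label{lem:lattice}
If $\Gamma$ does not have blocks, there is a rigid $k$-cable for every $k\ge1$.
\end{lemma}

\begin{proof}
Some station has primitive vectors $v\ne\pm w$ with overlapping supports, since otherwise the primitive vectors would provide blocks. Parallel primitive vectors agree up to sign, so $v$ and $w$ are linearly independent. After changing signs, we have $v_r>0$ and $w_r>0$ for some type $r$.

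Join $2k$ wires of kind $w$ to a ring, which has $2k$ meetings. Form $k$ series of three wires of kind $v$, which together also have $2k$ meetings. Now merge the meetings of the ring one-to-one with those of the series, adding their equations. By linear independence, each merged equation implies both original ones. Hence, the ring carries one bit $\eta$, and the $j$-th series carries one bit $\xi_j$.

Each merged meeting contains terminals that pull out $\xi_jv$, $-\xi_jv$, $\eta w$, and $-\eta w$. At the two meetings of series $j$, we impose
\[
 v_r\xi_j-w_r\eta\le v_r-1\qquad\text{and}\qquad w_r\eta-v_r\xi_j\le w_r-1,
\]
respectively. The first inequality excludes exactly $(\xi_j,\eta)=(1,0)$, and the second exactly $(0,1)$. So $\xi_j=\eta$ for all $j$, and the outer terminals of the series form a rigid cable. Both values have the same least cost because this holds for every wire.
\end{proof}

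\begin{lemma}\label{lem:exchange}
Let $\Gamma$ have blocks. If some $f_\ell$ is not M-convex, there is a $k$-cable for every $k\ge1$. If some $X_\ell$ is not M-convex, these cables can be chosen rigid.
\end{lemma}

\begin{proof}
If $X_\ell$ is not M-convex, let $B=X_\ell$. Otherwise, M2 gives a vector $\rho$ for which $B=\argmin(f_\ell(x)-\rho\cdot x)$ is not M-convex. As $f_\ell$ is rational, we can choose $\rho$ rational.

\emph{A minimal violation.} By M1, there are $x,y\in B$ and a port $a$ with $x_a>y_a$ such that $x-e_a+e_c\notin B$ for all $c$ with $x_c<y_c$. Choose such a triple with $d=\|x-y\|_1$ minimal. Then
\begin{equation}\label{eq:minimal}
 \text{every $z\in B\setminus\{y\}$ in the box spanned by $x$ and $y$ has } z_a=x_a .
\end{equation}
Otherwise, $(x,z,a)$ would be a smaller violation, because $x_c<z_c$ implies $x_c<y_c$.

\emph{The element.} Take one train of pattern $\ell$, called the \emph{core}. For every port $c=(i,v)$, attach $|y_c-x_c|$ wires of kind $\sign(y_c-x_c)\,v$ to stop $i$. Number these $d$ wires such that wire~1 belongs to port $a$. Let $w_j$ be the kind and $\zeta_j$ the bit of wire $j$.

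Each stop $i$ of the core forms a meeting with the terminals that pull out $-\zeta_jw_j$ for the wires attached to it. The equation of this meeting is
\[
 u_i=\hat u_i+\sum_{j\text{ attached to }i}\zeta_jw_j,
\]
where $\hat u$ is the shunting vector with block coordinates $x$. We call this assembly an \emph{element}. Its remaining terminals $j=1,\dots,d$ pull out $\zeta_jw_j$.

The blocks of a station are linearly independent. So the block coordinates $z$ of the core arise from $x$ by one step towards $y$ for each wire with $\zeta_j=1$. In particular, $z$ lies in the box spanned by $x$ and $y$. Moreover, $\zeta=\mathbf 0$ gives $z=x$, and $z=y$ holds exactly for $\zeta=\mathbf 1$.

Call a state of the element \emph{good} if $z\in B$. If $B=X_\ell$, all states are good. Otherwise, we give the core prices with $\pi_i\cdot v=-\rho_{(i,v)}$. Then all $\zeta$ with $z\in B$ occur at the same least cost, and every state that is not good costs at least some $\varepsilon>0$ more. By \eqref{eq:minimal},
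\begin{equation}\label{eq:trigger}
 \text{a good state with $\zeta_1=1$ has } \zeta=\mathbf 1 .
\end{equation}

\emph{Conservation.} Both $u$ and $\hat u$ sum to zero, so every state satisfies $\sum_j\zeta_jw_j=0$. In particular, $\sum_jw_j=0$ and $d\ge2$. If $d=2$, then $w_2=-w_1$, and the sign convention for blocks gives $y=x-e_a+e_c$ with $x_c<y_c$. This contradicts the choice of the triple, so $d\ge3$.

Among the wires other than wire~1, there are two whose kinds do not sum to zero. For $d=3$, their sum is $-w_1$. For $d\ge4$, three non-zero vectors cannot be pairwise opposite. Let these be wires 2 and 3. Then $\zeta_2w_2+\zeta_3w_3=0$ forces $\zeta_2=\zeta_3=0$, and therefore
\begin{equation}\label{eq:zero}
 \text{a state with $\zeta_j=0$ for all $j\notin\{2,3\}$ has } \zeta=\mathbf 0 .
\end{equation}

\emph{The cable.} Arrange $2k$ elements in a cycle. For $h=1,\dots,k$, join terminal $j$ of element $2h-1$ with terminal $j$ of element $2h$, separately for every $j\notin\{2,3\}$. Also join terminal~2 of element $2h$ with terminal~2 of element $2h+1$, counting cyclically. Each of these meetings requires its two bits to sum to one.

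Suppose that all elements are good. One of the elements $2h-1$ and $2h$ has $\zeta_1=1$, and thus $\zeta=\mathbf 1$ by \eqref{eq:trigger}. The other one then has $\zeta=\mathbf 0$ by \eqref{eq:zero}. Because of the meetings at terminal~2, there is a bit $\xi$ such that all odd elements have $\zeta=\xi\mathbf 1$ and all even elements have $\zeta=(1-\xi)\mathbf 1$.

Only terminal~3 of each element remains. Up to constants, it pulls out $\xi w_3$ for the odd elements and $-\xi w_3$ for the even ones. We take these as the plus and minus terminals, and the state is then consistent. Both values of $\xi$ occur. They have the same least cost, since each puts $k$ cores at $x$ and $k$ cores at $y$. An inconsistent state contains an element that is not good. This is impossible if $B=X_\ell$, and it costs at least $\varepsilon$ more otherwise.
\end{proof}

From now on, \emph{bounded} means bounded by a constant that depends only on $\Gamma$ and on the maximum degree of the graphs considered. An assembly is \emph{complete} if
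\begin{itemize}
\item[--] every stop lies in a meeting,
\item[--] the patterns come from a fixed finite subset of $\Gamma$, and the prices, right-hand sides, and sizes of the meetings come from fixed finite sets, and
\item[--] the meetings have bounded positive integer \emph{levels} that increase along every trip.
\end{itemize}
Let $\alpha(G)$ denote the largest size of a stable set in a graph $G$.

\begin{lemma}\label{lem:encoding}
Let $\Gamma$ not be substitutable. For a graph $G$ of bounded degree, one can construct in polynomial time a complete assembly with $\Theta(|V(G)|)$ trips and bits $\xi_g$, $g\in V(G)$, with the following properties.
\begin{itemize}
\item[a)] The vectors $\xi$ of the cheapest states are exactly the incidence vectors of the stable sets of $G$.
\item[b)] If $\varepsilon\sum_g\xi_g$ is subtracted from the cost, the optimum becomes $C-\varepsilon\alpha(G)$ for a computable number $C$. A state of cost at most $C-\varepsilon k$ yields a stable set of size at least $k$.
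\end{itemize}
If $\Gamma$ is not even weakly substitutable, then it is NP-hard to decide whether a complete assembly has a state.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lattice} or Lemma~\ref{lem:exchange} provides cables of some kind $v$. Consider a system of equations in binary variables, each of which says that a non-empty set of variables sums to one. Assume that the sizes of the equations are bounded, and that every variable occurs in at least one and in boundedly many equations.

Take a $k$-cable for each variable that occurs $k$ times. For each equation, form two meetings. The first joins one plus terminal from the cable of each of its variables and has right-hand side $v$. The second joins one minus terminal from each of these cables and has right-hand side $-v$. The states in which all cables are consistent then represent exactly the solutions of the system. Every solution can be realized at cost $C$, the sum of the numbers $c_k$, and no state is cheaper.

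To see that the assembly is complete, it remains to find the levels. Let the patterns in use have at most $\kappa$ stops, and number the stops of each pattern topologically. Every train is a twin or a core. The meeting of stop $k$ of two twins with distinguished stop $i$ gets level $k$ if $k<i$, and level $2\kappa+k$ if $k>i$. Every other meeting consists of distinguished stops and at most one stop of a core. It gets level $\kappa+k$ if it contains stop $k$ of a core, and level $\kappa+1$ otherwise. These levels increase along every trip.

For a graph $G$, use the equations $\xi_g+\xi_h+\sigma_{gh}=1$ for all edges $gh$, and $\xi_g+\sigma_g=1$ for all vertices $g$. We read $\xi_g$ from the first plus terminal of its cable. The solutions correspond to the stable sets, and inconsistent cables cost extra. This proves a).

For b), note that the subtracted term can be expressed by prices, up to a constant. In any state, let $J$ be the set of vertices whose cable is consistent with value one. The meetings of the edges make $J$ stable. An inconsistent cable pays at least $\varepsilon$ and gains at most $\varepsilon$, so the state costs at least $C-\varepsilon|J|$. Conversely, every stable set $J$ can be realized at this cost.

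If $\Gamma$ is not weakly substitutable, the cables are rigid, and a state exists if and only if the system is solvable. This includes exact cover by 3-sets with every element in at most three sets, which is NP-complete \citep[Problem SP2]{garey}.
\end{proof}

\subsection{Complexity and Model Size}
\label{sec:complexity}

\begin{theorem}\label{thm:hard}
Let $\Gamma$ not be substitutable.
\begin{itemize}
\item[a)] $\RSSP(\Gamma)$ is strongly NP-hard.
\item[b)] There are instances of $\RSSP(\Gamma)$ with arbitrarily many trips $n$ for which every exact linear model has $2^{\Omega(n/\log n)}$ inequalities.
\end{itemize}
\end{theorem}

\begin{proof}
We turn the assembly for a graph $G$ into an instance. Number its meetings $m_1,m_2,\dots$ in order of level. In meeting $m_j$, the stops in $m_j'$ take place at time $2j$ and the other stops at time $2j+1$, where $m_j'=\emptyset$ if there is no inequality. Times then increase along every trip.

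Let $m_j$ be at station $s$. Let $\bar\beta_j$ be the sum of the right-hand sides $\beta_{m_h}$ over all meetings $m_h$ at $s$ with $h\le j$, and let $\bar u_j$ be the sum of the $u_i$ over the stops of these meetings. Let $\Delta$ be a constant that bounds the absolute entries of all sums of vectors $u_i$ within one meeting. We define $b_s$ as follows.
\begin{itemize}
\item[--] Before the first meeting at $s$, it is zero.
\item[--] On $[2j,2j+1)$, it is $\bar\beta_j-\beta_{m_j}+\Delta\mathbf 1$. If $m_j$ has an inequality for type $r$, we replace $\Delta$ by $\gamma$ in entry $r$.
\item[--] From time $2j+1$ until the next meeting at $s$, it is $\bar\beta_j$.
\end{itemize}
Each meeting adds a bounded amount to the total variation, so $n=\Theta(|V(G)|)$.

Every schedule satisfies $\bar u_j\le\bar\beta_j$ for all $j$. The states of the assembly are exactly the schedules for which all these inequalities are tight. We add the term
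\[
 W\sum_j\mathbf 1\cdot(\bar\beta_j-\bar u_j)
\]
to the cost. Up to a constant, it can be expressed by prices, and hence by unit costs. It is zero for states and at least $W$ for all other schedules. Choose $W=O(n)$ larger than the difference between the remaining costs of any two choices of runs. As a state exists, the optimal schedules are exactly the cheapest states. All numbers are polynomially bounded and have bounded denominators.

a) With the costs of Lemma~\ref{lem:encoding}b), the optimal value determines $\alpha(G)$. Computing $\alpha(G)$ is NP-hard for graphs of maximum degree three \citep{garey}.

b) Let $q^*$ be the unit costs that result from Lemma~\ref{lem:encoding}a), and let $Q$ be an exact linear model. Let $Q^*$ be the optimal face of $Q$ for $q^*$. Consider the directional derivative of the optimal value at $q^*$ in a direction $q$. It equals the minimum of $q\cdot\mu(w)$ over $Q^*$. By exactness, it also equals the minimum of $q\cdot\mu$ over the optimal schedules. Thus $\mu(Q^*)$ is the convex hull of the vectors $\mu$ of the optimal schedules.

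The bits $\xi_g$ are affine functions of $\mu$. So the stable set polytope of $G$ is an affine image of $Q^*$, which needs no more inequalities than $Q$. By \citet[Theorem~1 and the remark after it]{goos}, there are graphs of bounded degree with $N$ vertices for which every such description has $2^{\Omega(N/\log N)}$ inequalities.
\end{proof}

We record the consequence of Theorems~\ref{thm:exact} and~\ref{thm:hard}.

\begin{corollary}\label{cor:dichotomy}
For every setting $\Gamma$, the following statements are equivalent.
\begin{itemize}
\item[a)] $\Gamma$ is substitutable.
\item[b)] The LP relaxation of the rounded Composition model is exact on all instances of $\RSSP(\Gamma)$.
\item[c)] All instances of $\RSSP(\Gamma)$ have exact linear models of polynomial size.
\end{itemize}
If $\mathrm{P}\ne\mathrm{NP}$, they are also equivalent to $\RSSP(\Gamma)$ being solvable in polynomial time.
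\end{corollary}

Thus there is no setting in which the rounded Composition model has a gap while polynomially many cuts or extra variables close the gap on all instances.

\subsection{Non-Negative Costs and Approximation}

Theorem~\ref{thm:hard}a) does need negative unit costs. To see this, take one type and one station, and two patterns with a single trip and no rule costs. Let one allow one or two units, and the other one or three units. This setting is not substitutable, but with non-negative unit costs the shortest trains are always optimal.

Negative costs can be avoided if the network may grow. Let $\RSSP^+(\Gamma)$ be the variant in which all unit costs are non-negative and an instance may contain any number of copies of each station. Every copy has its own depots, and each stop $i$ is assigned to some copy of $s(i)$. Theorem~\ref{thm:exact} and its proof apply to this variant without change.

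\begin{theorem}\label{thm:three}
Let $\Gamma$ be finite, and let all runs have positive rule cost. Then $\RSSP^+(\Gamma)$ falls into one of three classes.
\begin{itemize}
\item[I)] If $\Gamma$ is substitutable, the LP relaxation of the rounded Composition model attains the optimum, and the problem is solvable in polynomial time.
\item[II)] If $\Gamma$ is weakly substitutable but not substitutable, this relaxation is feasible if and only if the instance is. A schedule within a constant factor of its value can be found in polynomial time. There is no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\item[III)] If $\Gamma$ is not weakly substitutable, it is NP-complete to decide whether a schedule exists.
\end{itemize}
\end{theorem}

\begin{proof}
Class I is Theorem~\ref{thm:exact}. In class II, setting all rule costs to zero gives a substitutable setting with the same lattices. If the LP is feasible, Theorem~\ref{thm:exact} thus yields a schedule whose unit costs are at most those of an optimal LP solution. Let $c_{\min}$ and $c_{\max}$ be the least and the greatest rule cost of a run. Each train has rule cost at most $c_{\max}$ in the schedule and at least $c_{\min}$ in the LP solution. So the schedule costs at most $c_{\max}/c_{\min}$ times the LP value.

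For the hardness claims, consider a complete assembly. If $\sum_m\beta_m\ne0$, it has no state, because all shunting vectors sum to zero. Otherwise, give every meeting its own copy of its station, and define the times and the functions $b_s$ as in the proof of Theorem~\ref{thm:hard}. Every schedule satisfies $\sum_{i\in m}u_i\le\beta_m$ for all $m$. Both sides sum to zero over the meetings, so all these inequalities are tight. The schedules are therefore exactly the states, and no penalty is needed. With zero unit costs, Lemma~\ref{lem:encoding} now gives the NP-hardness in class III. Membership in NP is clear.

In class II, we use the assembly of Lemma~\ref{lem:encoding}b) for a graph of maximum degree three. For a large constant $W'$, subtract $W'$ times the level of its meeting from all entries of the price of each stop. This changes the cost of all states by the same amount. By \eqref{eq:prices}, it raises every unit cost by at least $W'$, so the unit costs become non-negative and remain bounded.

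The optimal value is now $C'-\varepsilon\alpha(G)$ for a computable $C'$, and it is $O(|V(G)|)$. Since $\alpha(G)\ge|V(G)|/4$, a schedule within a factor $1+\delta$ of the optimum yields a stable set of size $(1-O(\delta))\,\alpha(G)$. This stable set problem has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$ \citep{alimonti}.
\end{proof}

\section{Feature-Driven Classification}
\label{sec:features}

In this section, we determine the class of some common rules. We use I, II, and III for the three conditions in Theorem~\ref{thm:three}, also for infinite settings. By Theorem~\ref{thm:hard}, $\RSSP(\Gamma)$ is strongly NP-hard in classes II and III. The following observation shows that hardness is always caused by one or two patterns.

\begin{corollary}\label{cor:pairs}
A setting is (weakly) substitutable if and only if each of its patterns is so on its own, and any two blocks that two patterns have at the same station are equal or have disjoint supports.
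\end{corollary}

\begin{proof}
If the condition holds, the blocks of the individual patterns together form the blocks of the setting. Each pattern only gains ports with constant coordinates.

Conversely, let the setting be weakly substitutable. By M1, any two points of $X_\ell$ are connected within $X_\ell$ by steps $e_c-e_a$. As shunting vectors sum to zero, $a$ and $c$ have the same block, and so they belong to different stops. The lattices of $\ell$ alone are therefore generated by subsets of the blocks of the setting, and the other coordinates of $X_\ell$ are constant.
\end{proof}

Table~\ref{tab:features} lists settings that consist of all path-shaped patterns with the following rules. A trip admits every composition whose length lies in a given range and that has a given minimum number of seats, where different types have different numbers of seats. Its rule cost is a convex function of the number of seats. At an inner stop, units can be coupled or uncoupled, but not both, at a cost that depends only on their number. Some of the rows are known in one form or another (see Section~\ref{sec:literature}); here, they all follow from one test.

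\begin{table}[htbp]
\centering
\begin{tabular}{cclll}
\toprule
Row & Types & Train length & Further rules & Class\\
\midrule
1 & 1 & any range & cost per unit shunted & I\\
2 & 1 & at most 2 & cost per shunting action & I\\
3 & 1 & at most 3 & positive cost per shunting action & II\\
4 & 2 & 1 & none & I\\
5 & 2 & prescribed for each trip & order of units ignored & I\\
6 & 2 & prescribed, at most 2 & shunting at the rear only & III\\
7 & 2 & at most 2 & order ignored or not & III\\
8 & 3 & 1 & none & III\\
9 & 2 & 1 & optional deadhead trips for one type & III\\
\bottomrule
\end{tabular}
\caption{Classes of some common rules.}
\label{tab:features}
\end{table}

\paragraph{Exact cases.}
In rows 1, 2, 4, and 5, a composition is described by one integer: its length if there is one type, and its number of units of the first type if there are two. The block is $1$ or $(1,-1)$, respectively. These integers form a flow along the pattern, with convex costs on the trips and on the node balances. In row~2, this holds because an inner stop moves at most one unit. So M4 applies, and no rounding is needed.

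\paragraph{Shunting costs.}
In row~3, the sets $X_\ell$ are still M-convex by M4. Consider a trip with exactly one unit that is followed by a trip with one to three units, both without rule costs. If a shunting action costs $\theta$, the three runs cost $0$, $\theta$, and $\theta$. After subtracting $\theta/2$ per coupled unit, exactly the first and the last run are cheapest. They do not form an M-convex set, so $f_\ell$ is not M-convex by M2.

\paragraph{Order.}
In row~6, take three trips of lengths 1, 2, and 1, where the second needs at least one unit of the larger type. Let $\xi$ and $\eta$ indicate whether the front and the rear unit are of this type. Up to a translation and a common sign, $X_\ell$ consists of the vectors $(\xi,\eta,-\eta,-\xi)$ with $(\xi,\eta)\ne(0,0)$. Property M1 fails for $x=(1,0,0,-1)$, $y=(0,1,-1,0)$, and the first port. The difference from row~5 is that the front unit cannot be uncoupled.

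\paragraph{Several types.}
In row~7, take a single trip with one or two units. Its blocks are the two unit vectors. Property M1 fails for the two compositions of length one, because the exchange would either empty the train or violate conservation. In row~8, the lattice $\{z\in\Z^3:z_1+z_2+z_3=0\}$ has no basis with disjoint supports. In row~9, a deadhead trip that carries one unit of the first type or nothing has the block $(1,0)$. By Corollary~\ref{cor:pairs}, it conflicts with the block $(1,-1)$ of a passenger trip at the same station.

\paragraph{Discussion.}
Class I is not limited to network flows. Every rational M-convex function with finite domain arises from a path with one type, up to a translation. It suffices to give each point of the domain its own composition on every trip, and to allow only changes between compositions of the same point.

The reduction of \citet{grimm} uses one type and at most two units, but its rules are more restrictive than those of row~2. For instance, its clause gadget can force a choice between the lengths $(1,2,1,1)$ and $(1,1,2,1)$. The two shunting vectors differ at three stops, so this pattern alone is in class III. Their result shows that feasibility is hard on two stations, which our theorems do not imply for a fixed network.

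Their test fleets have two types and several train lengths, as in row~7. For such rules, a zero integrality gap is a property of the particular timetable and costs. No compact model can guarantee it.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we classified the rules of rolling stock scheduling with fixed turnings, depots, and tree-shaped trains. When times, available units, and unit costs of either sign are part of the input, either the rounded Composition model is exact, or the problem is strongly NP-hard and has no exact linear model of polynomial size. The boundary is given by an exchange condition, and one or two service patterns always suffice to witness its failure. For finite settings with positive costs on growing networks, the same model also gives a constant-factor bound whenever feasibility is not NP-complete.

Our reductions choose the times of the trips freely, so that trains may overtake each other. Prescribed running times could lead to further tractable cases, and we leave their classification open. The same holds for parts of trains that are joined again after a split, and for the flexible turnings of the Hypergraph model. Finally, in the hard settings, the classification does not say which model is fastest or has the smallest gap. There, numerical comparisons remain necessary.

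\end{document}
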